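\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,sort]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Lipschitz Policy Learning with a Known Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far knowledge of the reward can compensate for a non-Donsker class of Lipschitz policies, when the learned policy must belong to the class and the context distribution is unknown. In dimension $d\ge3$, uniform convergence gives regret $N^{-1/d}$. A known smooth reward improves this to $N^{-1/2}$ for $d\le4$, and to a minimax rate of $N^{-2/(d-1)}$, up to logarithms, for $d\ge5$. Root-$N$ regret is therefore impossible from dimension six on, even for a known, noiseless, linear reward. For $\beta$-H\"older rewards and policies that are Lipschitz in $\ell_r$, $1\le r\le2$, the minimax exponent is $\min\{(1+\beta)/d,\ r/(d-1)\}$ whenever this is at most $1/2$. The upper bound and the barrier $r/(d-1)$ persist under entropy regularization.
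\end{abstract}

\section{Introduction}

A deployed decision policy often has to satisfy constraints. A standard one is individual fairness, which asks that treatment probabilities be a Lipschitz function of individual characteristics \citep{dwork2012}. Such a constraint ties together the decisions made for different individuals. The best admissible policy then depends on how many individuals of each kind there are, and it must be learned from data even if the effect of every action on every individual is known.

Guarantees for learning the best policy in a class are usually driven by the complexity of the class \citep{kitagawa2018,athey2021,foster2023}. When its metric entropy is of order $\epsilon^{-d}$ with $d>2$, as for Lipschitz functions of $d$ variables, the resulting rate is $N^{-1/d}$ \citep{dudley1969,rakhlin2017}. Rates driven by the complexity of the reward are available for unrestricted policies \citep{yang1999,ji2026,koch2026}, whose optimum does not depend on the context distribution. \citet{bibaut2026} propose to trade the two complexities against each other. For a convex class, they bound the entropy-regularized regret of a cross-fitted natural gradient flow by a one-dimensional empirical process plus products of environment and policy errors. They conclude that simple environments allow root-$N$ regret beyond the Donsker regime. That conclusion is conditional on the products being $O(N^{-1/2})$, and they do not determine for which classes and environments this can happen.

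We settle how far the trade can go for Lipschitz policies when the simple part of the environment is the reward. If the reward is known and $\beta$-H\"older, and policies are Lipschitz in $\ell_r$, then up to logarithms regret
\begin{equation}\label{eq:rate}
N^{-\min\left\{\frac12,\ \frac{1+\beta}{d},\ \frac{r}{d-1}\right\}}
\end{equation}
is attainable under every context distribution (Theorem~\ref{thm:upper}). Estimating the reward adds a product-of-errors remainder. Neither of the last two exponents can be improved (Theorem~\ref{thm:lower}). For the Euclidean norm, the phenomenon described by \citet{bibaut2026} thus occurs in dimensions three and four, and in dimension five up to a logarithm. From dimension six on it fails for every estimator and every continuous reward, except when a single policy is optimal under all context distributions.

The upper bound rests on two observations. First, a learner who knows the reward can discard every policy that can be improved pointwise, and the remaining policies have slope exactly one along a system of segments. Second, any set of contexts shattered by the losses of these policies gives a family of disjoint ellipsoids, whose foci are the endpoints of the segments. Comparing volumes then bounds the size of the set.

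Both observations have antecedents. \citet{boix2024} uses Pareto frontiers of binary classes to study distillation from a known teacher. In optimal transport, passing to $c$-concave potentials improves $N^{-1/d}$ to $N^{-2/d}$ for smooth costs \citep{chizat2020,manole2024}, and reduces the dimension when one measure has low-dimensional support \citep{hundrieser2024}. Our ellipsoids are a quantitative form of the classical fact that transport rays do not cross \citep{evans1999,caffarelli2002}. The smooth-cost bounds do not apply here, because the regions that favor the two actions touch, and under regularization they move with the policy. To our knowledge the exponent $2/(d-1)$ is new even where those bounds do apply: Corollary~\ref{cor:w1} improves the rate $N^{-2/d}$ for the empirical $1$-Wasserstein distance between separated measures.

\section{Setup}

The data are $N\ge2$ i.i.d.\ triplets $(X,A,Y)\in\mathcal X\times\{0,1\}\times[0,1]$, where $\mathcal X=[0,1]^d$ and $d\ge3$. The context $X$ has an arbitrary unknown distribution $q_X$, the action is drawn from a logging policy $\pi_b$, and $Q(a,x):=E[Y\mid A=a,X=x]$. We write $Pf=\int f\,dq_X$ and $\|f\|_P=(Pf^2)^{1/2}$, and $P_N$ for the empirical measure of the contexts.

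We identify a policy with its probability $\pi(x)$ of taking action $1$. Fix $r\in[1,2]$, let $\|\cdot\|$ be the $\ell_r$ norm and $\|\cdot\|_*$ its dual, and consider the convex class
\begin{equation}
\Pi:=\left\{\pi:\mathcal X\to[\tfrac14,\tfrac34]\ :\ |\pi(x)-\pi(y)|\le\|x-y\|\text{ for all }x,y\right\}.
\end{equation}
For every $r$ it is compact in the supremum norm, with metric entropy of order $\epsilon^{-d}$ \citep{kolmogorov1959}. Fix a regularization level $\lambda\in[0,\frac14]$ and let
\begin{align}
\tau(x)&:=Q(1,x)-Q(0,x), & \psi(v)&:=v\log v+(1-v)\log(1-v),\\
F(x,v)&:=\tau(x)v-\lambda\psi(v), & \rho(x,v)&:=\partial_vF(x,v)=\tau(x)-\lambda\psi'(v).
\end{align}
Thus $\rho$ is the difference between the entropy-adjusted advantages of the two actions. With $F_\pi(x):=F(x,\pi(x))$, the regularized value, the optimal policy and the regret are
\begin{equation}
J_\lambda(\pi):=PQ(0,\cdot)+PF_\pi,\qquad
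\pi_\star\in\argmax_{\pi\in\Pi}J_\lambda(\pi),\qquad
\Reg(\pi):=J_\lambda(\pi_\star)-J_\lambda(\pi).
\end{equation}
This is ordinary regret for $\lambda=0$ and the soft regret of \citet{bibaut2026} for $\lambda>0$. Since $4\le\psi''\le6$ on $[\frac14,\frac34]$, for $v$ and $v+w$ in that interval we have
\begin{equation}\label{eq:concave}
\rho(x,v)w-3\lambda w^2\ \le\ F(x,v+w)-F(x,v)\ \le\ \rho(x,v)w-2\lambda w^2 .
\end{equation}

For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\mathcal H(\beta,L)$ be the set of functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $L$. We use the same symbol for their restrictions to $\mathcal X$. Define
\begin{equation}
p_0:=\frac{d-1}{r},\qquad p:=\max\left\{\frac{d}{1+\beta},\ p_0\right\}.
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,r,\beta,L)$ and may change from line to line.

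\section{Undominated policies and transport rays}\label{sec:rays}

\begin{definition}[Undominated policy]
A policy $\pi\in\Pi$ is undominated if no $\pi'\in\Pi$ satisfies $F_{\pi'}\ge F_\pi$ on $\mathcal X$ with strict inequality somewhere.
\end{definition}

This notion involves $\tau$ and $\lambda$ but not $q_X$. Because $\rho(x,\cdot)$ is nonincreasing, the pointwise loss of a policy splits into a loss from treating too little and a loss from treating too much:
\begin{equation}\label{eq:split}
\max_{v\in[1/4,3/4]}F(x,v)-F_\pi(x)
=\underbrace{\int_{\pi(x)}^{3/4}\rho(x,v)_+\,dv}_{\ell^+_\pi(x)}
+\underbrace{\int_{1/4}^{\pi(x)}\rho(x,v)_-\,dv}_{\ell^-_\pi(x)} .
\end{equation}
Let $\mathcal L^\pm:=\{\ell^\pm_\pi:\pi\text{ undominated}\}$.

\begin{definition}[Fat-shattering dimension]
A class $\mathcal F$ $\epsilon$-shatters $x_1,\dots,x_n$ if there are levels $s_1,\dots,s_n$ such that, for every $S\subset\{1,\dots,n\}$, some $f\in\mathcal F$ has $f(x_i)\ge s_i+\epsilon$ for $i\in S$ and $f(x_i)\le s_i$ for $i\notin S$. The largest such $n$ is $\fat_\epsilon(\mathcal F)$.
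\end{definition}

\begin{lemma}\label{lem:ray}
Let $\tau$ be continuous and $\pi$ undominated. If $\rho(x,\pi(x))>0$ and $\pi(x)<\frac34$, then there is $y\in\mathcal X$ with $\rho(y,\pi(y))=0$ and $\pi(x)=\pi(y)+\|x-y\|$.
\end{lemma}

We call the segment from $y$ to $x$ a ray. The following proposition is the main step towards the upper bound.

\begin{proposition}\label{prop:fat}
If $\tau\in\mathcal H(\beta,L)$, then for all $\epsilon\in(0,1]$ and $\lambda\in[0,\frac14]$,
\begin{equation}
\fat_\epsilon(\mathcal L^\pm)\le C\epsilon^{-p}\log^2(2/\epsilon).
\end{equation}
\end{proposition}

\begin{remark}
To see where $p$ comes from, take $r=2$. Changing an arbitrary Lipschitz function by $\epsilon$ at one point requires a ball of volume $\epsilon^d$. Changing an undominated policy at the end of a ray of unit length requires an ellipsoid of unit length and width $\sqrt\epsilon$, whose volume is $\epsilon^{(d-1)/2}$. Short rays require less room, but they lie near the zeros of $\rho$, where the loss is less sensitive to the policy.
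\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:ray}]
For small $s>0$, the policy $\pi_s:=\max\{\pi,\ \pi(x)+s-\|\cdot-x\|\}$ belongs to $\Pi$ and satisfies $\pi\le\pi_s\le\pi+s$. It differs from $\pi$ only on $K_s:=\{y:\pi(y)\le\pi(x)+s-\|y-x\|\}$. As $s\downarrow0$, these compact sets decrease to $K_0=\{y:\pi(x)=\pi(y)+\|x-y\|\}$.

Suppose that $\rho(y,\pi(y))>0$ on $K_0$. By compactness, $\rho(y,\pi_s(y))>0$ on $K_s$ for small $s$. Then $F_{\pi_s}\ge F_\pi$, strictly at $x$, which is a contradiction. Hence some $y'\in K_0$ has $\rho(y',\pi(y'))\le0$. The Lipschitz inequality is tight between $y'$ and $x$, so the whole segment joining them lies in $K_0$. The intermediate value theorem gives $y$ on that segment.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fat}]
The map $(\pi,\tau)\mapsto(1-\pi,-\tau)$ exchanges the two classes, so we treat $\mathcal L^+$. Replacing $\beta$ by $\min\{\beta,\ d/p_0-1\}$ and enlarging $L$ leaves $p$ unchanged. We may therefore assume
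\begin{equation}
\beta\le2,\qquad p=\frac{d}{1+\beta}\ge p_0 .
\end{equation}

\paragraph{From shattered points to rays.}
Let $x_1,\dots,x_n$ be $\epsilon$-shattered, with $n\ge2$. Let $\pi_i$ be an undominated policy that realizes $S=\{i\}$, and put $\rho_i:=\rho(x_i,\pi_i(x_i))$. For $j\ne i$,
\begin{equation}
\epsilon\le\ell^+_{\pi_i}(x_i)-\ell^+_{\pi_j}(x_i)=\int_{\pi_i(x_i)}^{\pi_j(x_i)}\rho(x_i,v)_+\,dv .
\end{equation}
This forces $\pi_i(x_i)<\pi_j(x_i)\le\frac34$ and $\rho_i>0$. The integrand at $v=\pi_i(x_i)+s$ is at most $(\rho_i-4\lambda s)_+$. With $\eta_i:=\epsilon/\rho_i$ we obtain
\begin{equation}\label{eq:margin}
\pi_j(x_i)\ge\pi_i(x_i)+\eta_i\quad(j\ne i),\qquad \eta_i\le\tfrac12,\qquad 8\lambda\eta_i\le\rho_i .
\end{equation}
Let $y_i$ be given by Lemma~\ref{lem:ray} for $\pi_i$ and $x_i$, and set $t_i:=\|x_i-y_i\|$ and $T_i:=t_i+\eta_i$.

\paragraph{Disjoint ellipsoids.}
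By \eqref{eq:margin}, $\pi_j(y_j)+\|x_i-y_j\|\ge\pi_j(x_i)\ge\pi_i(y_i)+T_i$. Adding the same inequality with $i$ and $j$ exchanged gives
\begin{equation}\label{eq:cyclic}
\|x_i-y_j\|+\|x_j-y_i\|\ge T_i+T_j\qquad(i\ne j).
\end{equation}
Consider the sets
\begin{equation}
E_i:=\{z\in\mathbb R^d:\|z-x_i\|+\|z-y_i\|<T_i\}.
\end{equation}
A point of $E_i\cap E_j$ would contradict \eqref{eq:cyclic} by the triangle inequality. The $E_i$ are thus disjoint, and they lie in a ball of radius $C$.

\paragraph{Volume of one ellipsoid.}
We claim that
\begin{equation}\label{eq:volume}
\vol(E_i)\ge c\,T_i^d\,(\eta_i/T_i)^{p_0}.
\end{equation}
Drop the index. If $\eta\ge t$, then $E$ contains the open ball of radius $\eta/2\ge T/4$ around $y$, which suffices. If $\eta<t$, let $e=(x-y)/t$ and $e^*_l=\sgn(e_l)|e_l|^{r-1}$, so that $e^*\cdot e=1$ and $|e^*_l|\le1$. We sum the scalar inequality
\[
|a+b|^r\le|a|^r+r\sgn(a)|a|^{r-1}b+2|b|^r
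\]
over coordinates. For $s>0$ and $e^*\cdot w=0$ this gives $\|se\pm w\|^r\le s^r+2\|w\|^r$, and so $\|se\pm w\|\le s+2\|w\|^rs^{1-r}$. Hence $E$ contains every point $y+se+w$ with
\[
t/3\le s\le2t/3,\qquad e^*\cdot w=0,\qquad \|w\|^r<\eta t^{r-1}/12 .
\]
The Euclidean distance from $e$ to the hyperplane $\{e^*\cdot w=0\}$ is at least $d^{-1/2}$, so this cylinder has volume at least $ct(\eta t^{r-1})^{p_0}=ct^d(\eta/t)^{p_0}$. Since $t\le T\le2t$, \eqref{eq:volume} follows.

\paragraph{Flat rays.}
Call ray $i$ flat if $\rho_i\le C_0T_i^\beta$ and steep otherwise, for a constant $C_0$ chosen below. Since $\eta_i\le T_i$ and $p_0\le p$, a flat ray has
\begin{equation}
\vol(E_i)\ge c\,T_i^d\left(\frac{\epsilon}{\rho_iT_i}\right)^p\ge c\,T_i^{d-(1+\beta)p}\epsilon^p=c\,\epsilon^p .
\end{equation}
There are therefore at most $C\epsilon^{-p}$ flat rays. Because $\psi'$ is increasing and $\rho(y_i,\pi_i(y_i))=0$, we have $\rho_i\le\tau(x_i)-\tau(y_i)$. If $\beta\le1$, all rays are flat for a suitable $C_0$ and the proof is complete. Assume from now on that $1<\beta\le2$.

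\paragraph{The advantage near a steep ray.}
Let $u:=\min_j\pi_j$, extended to $\mathbb R^d$ by coordinatewise projection onto $\mathcal X$. It is $1$-Lipschitz with values in $[\frac14,\frac34]$. By \eqref{eq:margin}, $u(x_i)=\pi_i(x_i)$. Also $u(y_i)=\pi_i(y_i)$, because $\pi_i(y_i)\ge u(y_i)\ge u(x_i)-t_i=\pi_i(y_i)$. Put
\[
\bar\rho(z):=\rho(z,u(z)),\qquad \alpha(z):=\lambda\psi''(u(z)),\qquad \kappa_i:=\|\nabla\tau(y_i)\|_*-\alpha(y_i),
\]
so that $\bar\rho(y_i)=0$ and $\bar\rho(x_i)=\rho_i$. Taylor's formula and $|u(z)-u(y)|\le\min\{1,\|z-y\|\}$ give a constant $C_1$ such that, for all $y,z\in\mathbb R^d$,
\begin{align}
\|\nabla\tau(z)-\nabla\tau(y)\|_*+|\alpha(z)-\alpha(y)|&\le C_1\|z-y\|^{\beta-1},\label{eq:holder}\\
|\bar\rho(z)-M_i(z)|&\le C_1\|z-y_i\|^\beta,\label{eq:taylor}
\end{align}
where $M_i(z):=\nabla\tau(y_i)\cdot(z-y_i)-\alpha(y_i)(u(z)-u(y_i))$.

Take $C_0=12C_1$ and let ray $i$ be steep. By \eqref{eq:taylor}, $\kappa_it_i\ge M_i(x_i)\ge\rho_i/2>0$. Hence
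\begin{equation}\label{eq:kappa}
\kappa_iT_i\ge\rho_i/2\ge6C_1T_i^\beta .
\end{equation}
Define $R_i$ by $\kappa_i=6C_1R_i^{\beta-1}$. Since $\rho_i$ and $\kappa_i$ are bounded, $c\epsilon\le T_i\le R_i\le C$.

For $z\in E_i$, the Lipschitz property of $u$ gives
\begin{align*}
u(z)-u(y_i)&\ge t_i-\|z-x_i\|\ge\|z-y_i\|-\eta_i,\\
u(x_i)-u(z)&\ge t_i-\|z-y_i\|\ge\|z-x_i\|-\eta_i .
\end{align*}
Thus $M_i(z)$ and $M_i(x_i)-M_i(z)$ are both at most $\kappa_iT_i+\alpha(y_i)\eta_i$. Since $M_i(x_i)>0$, so is $|M_i(z)|$. By \eqref{eq:margin} and \eqref{eq:kappa}, $\alpha(y_i)\eta_i\le6\lambda\eta_i\le\rho_i\le2\kappa_iT_i$. Together with \eqref{eq:taylor}, this shows that
\begin{equation}\label{eq:layer}
|\bar\rho|\le4\kappa_iT_i\qquad\text{on }E_i .
\end{equation}

\paragraph{Counting steep rays.}
By \eqref{eq:kappa}, $1\ge\eta_i/T_i\ge\epsilon/(2\kappa_iT_i^2)\ge\epsilon/(2\kappa_iR_i^2)$. We use \eqref{eq:volume}, then $d-1-2p_0\le0$ and $T_i\le R_i$, and finally $p_0\le p$ and $\kappa_iR_i^2=6C_1R_i^{1+\beta}$:
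\begin{equation}\label{eq:steepvol}
\vol(E_i)\ge c\,T_i^d\left(\frac{\epsilon}{2\kappa_iT_i^2}\right)^{p_0}
\ge c\,T_iR_i^{d-1}\left(\frac{\epsilon}{2\kappa_iR_i^2}\right)^{p_0}
\ge c\,\frac{T_i}{R_i}\,\epsilon^p .
\end{equation}

Sort the steep rays into $O(\log^2(2/\epsilon))$ dyadic groups of the form $T\le T_i<2T$, $R\le R_i<2R$. Fix a group and let $\kappa=6C_1R^{\beta-1}$, so that $\kappa\le\kappa_i\le2\kappa$. Choose a maximal $R$-separated subset of the points $y_i$ of the group. It has at most $CR^{-d}$ elements, and each $E_i$ of the group lies in the ball $B_j$ of radius $3R$ around one of the chosen points $y_j$.

Let $\|e\|=1$ and $\nabla\tau(y_j)\cdot e=\|\nabla\tau(y_j)\|_*$. On every line with direction $e$ the function $\bar\rho$ is Lipschitz. By \eqref{eq:holder}, its derivative inside $B_j$ is almost everywhere at least
\[
\nabla\tau(z)\cdot e-\alpha(z)\ge\kappa_j-C_1(3R)^{\beta-1}\ge\kappa/2 .
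\]
Each such line therefore meets $B_j\cap\{|\bar\rho|\le16\kappa T\}$ in length at most $64T$, and this set has volume at most $CTR^{d-1}$. By \eqref{eq:layer}, the ellipsoids of the group have total volume at most $CR^{-d}\cdot TR^{d-1}=CT/R$. By \eqref{eq:steepvol}, the group has at most $C\epsilon^{-p}$ members. Summing over the groups and adding the flat rays proves the claim.
\end{proof}

\section{Undominated plug-in policy estimator}

The estimator maximizes the empirical value under a reward model $\hat\tau$, and breaks ties so that its output is undominated for that model. We write $\hat F$ for $F$ with $\hat\tau$ in place of $\tau$. If the reward is known, then $\hat\tau=\tau$ and only the contexts are used. Algorithm~\ref{alg:main} gives the procedure. Both of its maxima are attained because $\Pi$ is compact.

\begin{algorithm}[h]
\caption{Undominated plug-in policy learning}\label{alg:main}
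\begin{algorithmic}[1]
\Require Contexts $X_1,\dots,X_N$ and an independent reward model $\hat\tau\in\mathcal H(\beta,L)$
\State Form the set of empirical maximizers $\hat\Pi:=\argmax_{\pi\in\Pi}P_N\hat F_\pi$.
\State Output a measurable choice of $\hat\pi\in\argmax_{\pi\in\hat\Pi}\int_{\mathcal X}\hat F_\pi(x)\,dx$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every context distribution, every reward and every $\lambda\in[0,\frac14]$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:product}
\Reg(\hat\pi)\le Z_N+\|\hat\tau-\tau\|_P\,\|\hat\pi-\pi_\star\|_P,
\end{equation}
where $Z_N\ge0$ and
\begin{equation}
EZ_N\le C\omega_N,\qquad
\omega_N:=\begin{cases}N^{-1/2}&\text{if }p<2,\\ N^{-1/p}\log^{5/2}N&\text{if }p\ge2.\end{cases}
\end{equation}
Consequently, with $\delta^2:=E\|\hat\tau-\tau\|_P^2$, and reading the minimum as $\delta$ when $\lambda=0$,
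\begin{equation}\label{eq:upper}
E\Reg(\hat\pi)\le C\omega_N+\min\{\delta,\ \delta^2/\lambda\}.
\end{equation}
\end{theorem}

\begin{remark}
Take $r=2$, $d\in\{3,4\}$ and $\beta>d/2-1$. Then $p<2$, although the entropy exponent of $\Pi$ exceeds $2$. Soft regret at fixed $\lambda>0$ is $O(N^{-1/2})$ as soon as $\delta=O(N^{-1/4})$, and ordinary regret is $O(N^{-1/2})$ when the reward is estimated at the parametric rate. This realizes the conclusion of \citet{bibaut2026} on a standard class, by a different estimator and with no model for $q_X$.
\end{remark}

\begin{remark}
In \eqref{eq:rate}, the smoothness $\beta$ of the reward adds to the one derivative of the policies until it reaches $\beta_\star:=rd/(d-1)-1$. For $r=2$ this threshold is $(d+1)/(d-1)$. The next section shows that no further simplicity of the reward helps when $p_0\ge2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
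We condition on $\hat\tau$ and apply Section~\ref{sec:rays} with $\hat\tau$ in place of $\tau$. A policy dominating $\hat\pi$ would belong to $\hat\Pi$ and, by continuity, would have a strictly larger integral in Step 2. Hence $\hat\pi$ is undominated.

\paragraph{Decomposition.}
Let $\bar\pi$ maximize $P\hat F_\pi$ over $\Pi$, and set $Z_N:=P(\hat F_{\bar\pi}-\hat F_{\hat\pi})\ge0$. Then
\[
\Reg(\hat\pi)=P(\hat F_{\pi_\star}-\hat F_{\hat\pi})+P\{(\tau-\hat\tau)(\pi_\star-\hat\pi)\},
\]
and Cauchy--Schwarz gives \eqref{eq:product}.

\paragraph{Empirical process term.}
Since $\hat\pi\in\hat\Pi$, we have $Z_N\le(P-P_N)(\hat F_{\bar\pi}-\hat F_{\hat\pi})$. Functions that do not depend on the contexts drawn contribute zero in expectation, so \eqref{eq:split} gives
\[
EZ_N\le E\sup_{f\in\mathcal L^+}(P-P_N)f+E\sup_{f\in\mathcal L^-}(P-P_N)f .
\]
Both classes are bounded by $L+1$. By Theorem 1 of \citet{mendelson2003}, a class $\mathcal F$ bounded by $1$ has $L^2(\mu)$-covering numbers at most $(2/\epsilon)^{C\fat_{c\epsilon}(\mathcal F)}$, for every probability measure $\mu$ and $0<\epsilon<1$, with absolute constants. Symmetrization and the truncated form of Dudley's entropy bound then give, for every $\zeta\in[0,1]$,
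\begin{equation}\label{eq:dudley}
E\sup_{f\in\mathcal F}|(P-P_N)f|\le C\zeta+\frac{C}{\sqrt N}\left(1+\int_\zeta^1\sqrt{\fat_{c\epsilon}(\mathcal F)\log(2/\epsilon)}\,d\epsilon\right).
\end{equation}
Apply this to $\mathcal L^\pm/(L+1)$. By Proposition~\ref{prop:fat}, the integrand is at most $C\epsilon^{-p/2}\log^{3/2}(2/\epsilon)$. Taking $\zeta=0$ if $p<2$ and $\zeta=N^{-1/p}$ otherwise yields $EZ_N\le C\omega_N$.

\paragraph{Product term.}
The product in \eqref{eq:product} is at most $\|\hat\tau-\tau\|_P$. If $\lambda>0$, then \eqref{eq:concave} and the first-order condition for $\pi_\star$ over the convex set $\Pi$ give
\begin{equation}\label{eq:strong}
\Reg(\pi)\ge2\lambda\|\pi-\pi_\star\|_P^2\qquad(\pi\in\Pi).
\end{equation}
The product is then also at most $\Reg(\hat\pi)/2+\|\hat\tau-\tau\|_P^2/(4\lambda)$, and \eqref{eq:upper} follows.
\end{proof}

\section{Lower bounds under a known reward}

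We now give the learner the logging policy and the full conditional law of the reward. Only $q_X$ is unknown. An estimator is any possibly randomized function of the data with values in $\Pi$.

\begin{definition}[Binding reward]
A continuous $\tau$ is binding at level $\lambda$ if there are $a,b\in\mathcal X$ and $v$ with $\frac14\le v\le v+\|b-a\|\le\frac34$ such that
\begin{equation}\label{eq:bind}
\rho(a,v)<0<\rho(b,v+\|b-a\|).
\end{equation}
When $r<2$ we also require $b-a$ to be parallel to a coordinate axis.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $\lambda\in[0,\frac14]$. The following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] Let $\tau$ be binding. There are a bounded density $q_0$ and a constant $c>0$, depending only on $(\tau,\lambda,d,r)$, such that every estimator $\hat\pi$ satisfies
\begin{equation}
\Pr\left(\Reg(\hat\pi)\ge cN^{-r/(d-1)}\right)\ge\tfrac12
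\end{equation}
under some context density between $q_0/2$ and $3q_0/2$.
\item[(b)] Suppose that $\lambda=0$ or $\beta<1$. There is a reward with $\tau\in\mathcal H(\beta,L)$, depending on $N$, such that every estimator $\hat\pi$ satisfies
\begin{equation}
\Pr\left(\Reg(\hat\pi)\ge cN^{-(1+\beta)/d}\right)\ge\tfrac12
\end{equation}
under some context density between $1/2$ and $3/2$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:linear}
The noiseless reward $Y=AX_1+(1-A)(1-X_1)$, with $X_1$ the first coordinate of $X$, is binding for every $r$ and every $\lambda\le\frac14$. Indeed $\tau(x)=2x_1-1$, and we may take $a_1=v=\frac12-s$ and $b=a+(2s,0,\dots,0)$ with $s$ small. The two values in \eqref{eq:bind} are then $\mp(2-4\lambda)s+O(s^3)$. So for $d>2r+1$, no estimator has root-$N$ regret uniformly over bounded context densities, even for this reward.
\end{remark}

\begin{remark}
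This applies to the estimator of \citet{bibaut2026}, which takes values in $\Pi$, and to any refinement of it that does so. It does not contradict their decomposition, whose environment includes $q_X$. It shows that, for $d>2r+1$, simplicity of the reward cannot make their three terms uniformly $O_P(N^{-1/2})$. The requirement that the output lie in $\Pi$ is essential, since a learner who knows the reward could otherwise optimize pointwise.
\end{remark}

\begin{remark}
For $r=2$, part (a) covers every continuous reward for which there is anything to learn. Let $[f_-(x),f_+(x)]$ be the set of maximizers of $F(x,\cdot)$ on $[\frac14,\frac34]$. If $f_-(b)\le f_+(a)+\|b-a\|$ for all $a,b$, then $x\mapsto\inf_a\{f_+(a)+\|x-a\|\}$ belongs to $\Pi$ and is optimal under every $q_X$. Otherwise \eqref{eq:bind} holds for some $a,b$ and any $v$ strictly between $f_+(a)$ and $f_-(b)-\|b-a\|$. Hence for $d\ge5$ and each individual reward with $\tau\in\mathcal H(\beta_\star,L)$, the minimax regret is either zero or $N^{-2/(d-1)}$ up to logarithms.
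\end{remark}

\begin{remark}
Let $p\ge2$, and let $L$ be large enough that $2x_1-1\in\mathcal H(\beta,L)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the worst-case exponent $1/p$ for all $\beta$ when $\lambda=0$. For fixed $\lambda>0$ they do so for all $\beta$ outside $[1,\beta_\star)$, an interval of length at most $2/(d-1)$. We do not determine the soft regret on that interval, the logarithmic factors, or rates faster than $N^{-1/2}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use a hypercube of context densities in the manner of Assouad's lemma, with many more cells than observations.

\paragraph{Reduction.}
Let $q_0$ be a density and $\pi_0\in\Pi$. Let $\phi_1,\dots,\phi_m$ be nonzero on disjoint sets, with $|\phi_k|\le1$ and $\int\phi_kq_0=0$. For $\theta\in[-1,1]^m$ define
\[
q_\theta:=q_0\Bigl(1+\frac12\sum_k\theta_k\phi_k\Bigr),\qquad
\Delta(\theta,\pi):=\int(F_\pi-F_{\pi_0})\,q_\theta,\qquad
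\Psi(\theta):=\max_{\pi\in\Pi}\Delta(\theta,\pi).
\]
The regret under $q_\theta$ is $\Psi(\theta)-\Delta(\theta,\pi)$, and $\Delta$ is affine in $\theta$. Suppose that, for some $\Gamma>0$,
\begin{align}
\Psi(\theta)&\ge\Gamma&&\text{for all }\theta\in\{-1,1\}^m,\label{eq:oracle}\\
\Psi(\bar\theta)&\le\Gamma/2&&\text{for all }\bar\theta\in\{-1,0,1\}^m\text{ with at most $N$ nonzero entries}.\label{eq:learner}
\end{align}
Draw $\theta$ uniformly from $\{-1,1\}^m$, and then draw the data under $q_\theta$. Obtain $\theta'$ by flipping every coordinate $k$ for which $\phi_k$ vanishes at all observed contexts. The likelihood is unchanged, so $(\theta,\hat\pi)$ and $(\theta',\hat\pi)$ have the same law. The midpoint $\bar\theta=(\theta+\theta')/2$ has at most $N$ nonzero entries. The regrets of $\hat\pi$ under $q_\theta$ and $q_{\theta'}$ therefore add up to
\[
\Psi(\theta)+\Psi(\theta')-2\Delta(\bar\theta,\hat\pi)\ge\Gamma .
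\]
Hence the regret is at least $\Gamma/2$ with probability at least $\frac12$, on average over $\theta$ and so for some $\theta$. It remains to verify \eqref{eq:oracle} and \eqref{eq:learner}.

\paragraph{Construction for (a).}
Constants may now depend on $\tau$ and $\lambda$. Contract $a$ and $b$ slightly towards the center of $\mathcal X$ and adjust $v$. We may then assume that $a,b$ are interior and that $\frac14<v<v+t<\frac34$, where $t=\|b-a\|$. After an isometry, which is a rigid motion if $r=2$ and a translated signed permutation otherwise, we have $a=0$ and $b=(t,0,\dots,0)$. Write $x=(x_1,x')$, and let $\pi_0$ be $v+x_1$ truncated to $[\frac14,\frac34]$. For a fixed small $s<t/2$, put
\[
D:=[0,s]^{d-1},\qquad B^-:=[0,s]\times D,\qquad B^+:=[t,t+s]\times D .
\]
We choose $s$ so that both boxes lie in $\mathcal X$, $v+t+s<\frac34$, and $\rho_0(x):=\rho(x,\pi_0(x))$ is negative on $B^-$ and positive on $B^+$. Let $q_0:=c_0/|\rho_0|$ on $B^-\cup B^+$ and $q_0:=0$ elsewhere, where $c_0$ normalizes.

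Partition $D$ into $m$ cubes $D_k$ of side $h=sm^{-1/(d-1)}$, and cut each cube into three equal slabs. Let $\phi_k$ vanish outside $[t,t+s]\times D_k$ and take one constant value over each slab. Two homogeneous linear equations in three unknowns have a nonzero solution, so we can arrange that
\[
\int\phi_k\,dx=\int\phi_kq_0\,dx=0,\qquad |\phi_k|\le1,\qquad \phi_k=1\text{ over some slab }S_k\subset D_k .
\]
For $\pi\in\Pi$ and $w=\pi-\pi_0$, \eqref{eq:concave} shows that $\Delta(\theta,\pi)$ lies between $\Lambda(\theta,w)-3\lambda\int w^2q_\theta$ and
\begin{equation}\label{eq:linear}
\Lambda(\theta,w):=c_0\left\{\int_{B^+}\Bigl(1+\frac12\sum_k\theta_k\phi_k\Bigr)w\,dx-\int_{B^-}w\,dx\right\}.
\end{equation}

\paragraph{Gain when all signs are known.}
For $\theta\in\{-1,1\}^m$ and $\gamma\in(0,1)$, let
\[
g(x'):=\gamma h^{r-1}\sum_k\theta_k\dist(x',S_k^c).
\]
The $S_k$ are disjoint, so $g$ is $\gamma h^{r-1}$-Lipschitz and $|g|\le\gamma h^r$. The function $v+(1-\gamma^2h^r)x_1+g(x')$ is $1$-Lipschitz. This is immediate for $r=1$. For $r>1$ it follows from H\"older's inequality, since the conjugate exponent $r'\ge2$ satisfies $(1-\gamma^2h^r)^{r'}+\gamma^{r'}h^r\le1$.

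Let $\pi\in\Pi$ be the truncation of this function. For small $h$ the truncation is inactive on $B^\pm$, where $w=g-\gamma^2h^rx_1$. The integrals of $g$ over $B^+$ and $B^-$ cancel in \eqref{eq:linear}, while $\int_{B^+}\sum_k\theta_k\phi_kg\ge c\gamma h^r$. Therefore
\[
\Psi(\theta)\ge c\gamma h^r-C\gamma^2h^r .
\]
Fixing a small $\gamma$ gives \eqref{eq:oracle} with $\Gamma=ch^r$.

\paragraph{Gain when few signs are known.}
Let $\pi\in\Pi$ and $w=\pi-\pi_0$. For $x\in B^+$ and $y\in B^-$ we have $x_1-y_1\ge t/2$, and so
\begin{equation}\label{eq:cost}
w(x)-w(y)\le\|x-y\|-(x_1-y_1)\le C\|x'-y'\|^r .
\end{equation}
Over the cube $D_k$, the two measures in \eqref{eq:linear} have the same mass $sh^{d-1}=s^d/m$. If $\bar\theta_k=0$, couple them by translation along the first axis. By \eqref{eq:cost}, that cube contributes at most zero to $\Lambda(\bar\theta,w)$. Otherwise any coupling shows that it contributes at most $Ch^r/m$. Hence $\Psi(\bar\theta)\le Ch^rN/m$, and \eqref{eq:learner} holds once $m\ge C'N$ for a large constant $C'$. Take $m$ to be the smallest $(d-1)$-th power with this property. Then $\Gamma\ge cN^{-r/(d-1)}$, which proves (a).

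\paragraph{Construction for (b).}
Take $q_0=1$ and $\pi_0=\frac12$, so that $\rho(x,\pi_0(x))=\tau(x)$. Partition $\mathcal X$ into $m$ cubes of side $h=m^{-1/d}$, and halve each cube orthogonally to the second axis. For a fixed multiple $M$ of $3$, let
\[
\chi(x):=\sin(2\pi Mx_1/h),\qquad \tau:=\sigma\chi,\qquad \sigma:=c(h/M)^\beta,
\]
with $c$ so small that $\tau\in\mathcal H(\beta,L)$ and $|\tau|\le1$. This contrast is realized by $Q(a,x)=\frac12+(a-\frac12)\tau(x)$. Let $\phi_k$ equal $\chi$ on the first half of cube $k$, $-\chi$ on the second half, and zero elsewhere. Then $\int\phi_k=\int\phi_k\chi=0$, and $\chi$ has mean zero over each period. Every $w=\pi-\frac12$ with $\pi\in\Pi$ therefore satisfies
\[
\Bigl|\int\chi w\Bigr|\le\frac hM,\qquad \Bigl|\int\phi_k\chi w\Bigr|\le\frac{dh}{m}.
\]
By \eqref{eq:concave}, $\Psi(\bar\theta)\le\sigma h(1/M+dN/m)$ for $\bar\theta$ as in \eqref{eq:learner}.

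For $\theta\in\{-1,1\}^m$, define $w$ on each half-cube as the distance to its boundary, multiplied by $\theta_k$ on the first half of cube $k$ and by $-\theta_k$ on the second. Then $\frac12+w\in\Pi$ for small $h$. On the box formed by the middle thirds of the sides of a half-cube, $|w|\ge h/6$ and $\chi^2$ has average $\frac12$. Thus \eqref{eq:concave} gives
\[
\Psi(\theta)\ge\frac\sigma2\int\chi^2|w|-\frac{\sigma h}{M}-3\lambda h^2\ge\sigma h\Bigl(c_d-\frac1M\Bigr)-3\lambda h^2,\qquad c_d:=\frac{3^{-d}}{24}.
\]
Fix $M\ge8/c_d$ and let $m$ be the smallest $d$-th power with $m\ge8dN/c_d$. Under the hypothesis of (b), $\lambda h^2=o(\sigma h)$. So \eqref{eq:oracle} and \eqref{eq:learner} hold for large $N$ with $\Gamma=c_d\sigma h/2\ge cN^{-(1+\beta)/d}$.
\end{proof}

\section{Unknown rewards and empirical transport}

The first corollary returns to the setting of \citet{bibaut2026}, in which the reward is also unknown. The second applies the ellipsoid argument to the Euclidean $1$-Wasserstein distance $W_1$.

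\begin{corollary}\label{cor:unknown}
Fix $\lambda\in(0,\frac14]$ and $\beta\ge1$. Let logging be uniform, and let $L$ be large enough that $2x_1-1\in\mathcal H(\beta,L)$. Put $\xi:=\min\{2\beta/(2\beta+d),\ r/(d-1)\}$. For large $N$, with constants that may depend on $\lambda$,
\begin{equation}
cN^{-\xi}\le\inf_{\hat\pi}\sup E\Reg(\hat\pi)\le CN^{-\min\{\xi,1/2\}}\log^{5/2}N,
\end{equation}
where the supremum is over all context distributions and all reward laws with $\tau\in\mathcal H(\beta,L)$.
\end{corollary}

\begin{corollary}\label{cor:w1}
Let $d\ge6$, and let $\mu$ and $\nu$ be probability measures on disjoint compact sets $K^+,K^-\subset\mathbb R^d$. Empirical measures of independent samples of size $N$ satisfy
\begin{equation}
E\,|W_1(\mu_N,\nu_N)-W_1(\mu,\nu)|\le C\left(\frac{\log N}{N}\right)^{2/(d-1)},
\end{equation}
where $C$ depends only on $K^\pm$. For the uniform distributions on $[2,3]\times[0,1]^{d-1}$ and $[0,1]^d$, the left side is at least $cN^{-2/(d-1)}$.
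\end{corollary}

\begin{remark}
For $r=2$, $d\ge6$ and $\beta\ge2$, we have $\xi=2/(d-1)$. An unknown reward with two bounded derivatives is then no harder than a known linear one, up to logarithms. The rate of soft regret is set by the unknown context distribution.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
The bounded variable $2(2A-1)Y$ has conditional mean $\tau(X)$. On half of the data, fit it by least squares over an $\eta$-net of $\mathcal H(\beta,L)$ in the supremum norm on $\mathcal X$. The net can be taken with log-cardinality at most $C\eta^{-d/\beta}$ \citep{kolmogorov1959}. The oracle inequality for least squares over a finite class \citep[Chapter 7]{gyorfi2002} gives $\delta^2\le C(\eta^2+\eta^{-d/\beta}/N)$, which is $CN^{-2\beta/(2\beta+d)}$ for the best $\eta$. Apply \eqref{eq:upper} on the other half. It remains to check that $(1+\beta)/d\ge\xi$. This is clear for $\beta\ge\beta_\star$. For $1\le\beta<\beta_\star$ we have $(\beta-1)d\le3<2\beta(1+\beta)$, which rearranges to $(1+\beta)/d>2\beta/(2\beta+d)$.

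The lower bound $cN^{-r/(d-1)}$ follows from Theorem~\ref{thm:lower}(a) and Remark~\ref{rem:linear}. For the other one, take uniform contexts and Bernoulli rewards with $Q(0,\cdot)=\frac12$ and $\tau\in\mathcal H(\beta,L')$. For small $L'$, the policy $(1+e^{-\tau/\lambda})^{-1}$ lies in $\Pi$ and so equals $\pi_\star$. By \eqref{eq:strong}, $\|\lambda\psi'(\hat\pi)-\tau\|_P^2\le18\lambda\Reg(\hat\pi)$. The minimax squared $L^2$ risk for a $\beta$-H\"older conditional probability is of order $N^{-2\beta/(2\beta+d)}$ \citep{stone1982,yang1999}, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:w1}]
Here $r=2$. By Kantorovich duality, $W_1(\mu,\nu)$ is the supremum of $\mu f+\nu g$ over a uniformly bounded family of continuous pairs, depending only on $K^\pm$, that satisfy
\[
f(x)=\min_{y\in K^-}\{\|x-y\|-g(y)\},\qquad g(y)=\min_{x\in K^+}\{\|x-y\|-f(x)\}.
\]
The error is thus at most $\sup_f|(\mu_N-\mu)f|+\sup_g|(\nu_N-\nu)g|$.

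Suppose that the functions $f$ $\epsilon$-shatter $x_1,\dots,x_n\in K^+$. The complements of singletons give pairs $(f_i,g_i)$ with $f_j(x_i)\ge f_i(x_i)+\epsilon$ for $j\ne i$. Let $y_i$ attain the minimum that defines $f_i(x_i)$. Then
\[
\|x_i-y_j\|-g_j(y_j)\ge f_j(x_i)\ge\|x_i-y_i\|-g_i(y_i)+\epsilon,
\]
so \eqref{eq:cyclic} holds with $\eta_i=\epsilon$. Each $t_i$ is at least the distance between $K^+$ and $K^-$, so \eqref{eq:volume} gives $n\le C\epsilon^{-(d-1)/2}$. The functions $g$ are treated in the same way. The upper bound follows from \eqref{eq:dudley} with $\zeta=(\log N/N)^{2/(d-1)}$.

For the two cubes, $W_1(\mu,\nu)=2$, and $\|x-y\|\ge x_1-y_1+c\|x'-y'\|^2$ on $K^+\times K^-$. Hence
\[
EW_1(\mu_N,\nu_N)\ge2+c\,E\min_{j\le N}\|U_0-U_j\|^2,
\]
where $U_0,\dots,U_N$ are independent and uniform on $[0,1]^{d-1}$. By a union bound, the minimum is at least $cN^{-2/(d-1)}$ with probability at least $\frac12$.
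\end{proof}

\begin{thebibliography}{99}

\bibitem[Athey and Wager(2021)]{athey2021}
S.~Athey and S.~Wager. Policy learning with observational data. \emph{Econometrica}, 89(1):133--161, 2021.

\bibitem[Bibaut et~al.(2026)]{bibaut2026}
A.~Bibaut, H.~Zenati, T.~Rahier, and N.~Kallus. Functional natural policy gradients. arXiv:2603.28681, 2026.

\bibitem[Boix-Adser\`a(2024)]{boix2024}
E.~Boix-Adser\`a. Towards a theory of model distillation. arXiv:2403.09053, 2024.

\bibitem[Caffarelli et~al.(2002)]{caffarelli2002}
L.~Caffarelli, M.~Feldman, and R.~McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{Journal of the American Mathematical Society}, 15(1):1--26, 2002.

\bibitem[Chizat et~al.(2020)]{chizat2020}
L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X.~Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

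\bibitem[Dudley(1969)]{dudley1969}
R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{The Annals of Mathematical Statistics}, 40(1):40--50, 1969.

\bibitem[Dwork et~al.(2012)]{dwork2012}
C.~Dwork, M.~Hardt, T.~Pitassi, O.~Reingold, and R.~Zemel. Fairness through awareness. In \emph{Innovations in Theoretical Computer Science}, pages 214--226, 2012.

\bibitem[Evans and Gangbo(1999)]{evans1999}
L.~C. Evans and W.~Gangbo. Differential equations methods for the Monge--Kantorovich mass transfer problem. \emph{Memoirs of the American Mathematical Society}, 137(653), 1999.

\bibitem[Foster and Syrgkanis(2023)]{foster2023}
D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{The Annals of Statistics}, 51(3):879--908, 2023.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

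\bibitem[Hundrieser et~al.(2024)]{hundrieser2024}
S.~Hundrieser, T.~Staudt, and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 60(2):824--846, 2024.

\bibitem[Ji et~al.(2026)]{ji2026}
K.~Ji, Q.~Di, H.~Zhao, Q.~Zhao, and Q.~Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.

\bibitem[Kitagawa and Tetenov(2018)]{kitagawa2018}
T.~Kitagawa and A.~Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86(2):591--616, 2018.

\bibitem[Koch et~al.(2026)]{koch2026}
B.~Koch, W.~Chou, A.~Bibaut, and N.~Kallus. Policy learning with weak signals. arXiv:2610.10167, 2026.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov1959}
A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2):3--86, 1959.

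\bibitem[Manole and Niles-Weed(2024)]{manole2024}
T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{The Annals of Applied Probability}, 34(1B):1108--1135, 2024.

\bibitem[Mendelson and Vershynin(2003)]{mendelson2003}
S.~Mendelson and R.~Vershynin. Entropy and the combinatorial dimension. \emph{Inventiones Mathematicae}, 152(1):37--55, 2003.

\bibitem[Rakhlin et~al.(2017)]{rakhlin2017}
A.~Rakhlin, K.~Sridharan, and A.~B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23(2):789--824, 2017.

\bibitem[Stone(1982)]{stone1982}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{The Annals of Statistics}, 10(4):1040--1053, 1982.

\bibitem[Yang(1999)]{yang1999}
Y.~Yang. Minimax nonparametric classification, Part I: Rates of convergence. \emph{IEEE Transactions on Information Theory}, 45(7):2271--2284, 1999.

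\end{thebibliography}

\end{document}
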